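# A Short Proof of the Tetrachotomy for Consistent Query Answering on Path Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Boolean query $q$, the problem $\mathsf{CERTAINTY}(q)$ asks whether $q$ holds in all repairs of a database that may violate its primary keys. Koutris, Ouyang, and Wijsen classified this problem for constant-free path queries with self-joins, over binary relations keyed on their first position. It is in **FO**, **NL**-complete, **PTIME**-complete, or **coNP**-complete, according to three syntactic conditions on $q$. We give a short, self-contained proof of their theorem, with the same conditions. For the tractable queries, we show that a falsifying repair exists exactly when a small system of set inclusions has a solution. The three upper bounds follow by solving this system, and a single reduction gives both **NL**-hardness and **PTIME**-hardness.

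## 1 Introduction

A database violates a primary key when two of its facts in one relation share a key value. A *repair* keeps one fact from each group of conflicting facts. Consistent query answering (CQA) [1] accepts an answer only if all repairs agree on it. For a fixed Boolean query $q$, this is the following problem.

> **Problem:** $\mathsf{CERTAINTY}(q)$
> **Input:** A database instance $\mathbf{db}$.
> **Question:** Do all repairs of $\mathbf{db}$ satisfy $q$?

For conjunctive queries, the problem is conjectured to be always in **PTIME** or **coNP**-complete. This is known in the absence of self-joins [8]. With self-joins, one of the best understood classes is that of the *path queries*

$$\exists x_0\cdots\exists x_n\,\bigl(R_1(\underline{x_0},x_1)\wedge R_2(\underline{x_1},x_2)\wedge\dots\wedge R_n(\underline{x_{n-1}},x_n)\bigr).$$

Here the $x_i$ are distinct variables, keys are underlined, and relation names may repeat.

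**Theorem 1** (Koutris, Ouyang, and Wijsen [6]). *If $q$ is a path query, then $\mathsf{CERTAINTY}(q)$ is in **FO**, **NL**-complete, **PTIME**-complete, or **coNP**-complete. The case can be determined from $q$ in polynomial time.*

This paper gives a new proof of Theorem 1. To see the idea, take the query with relation names $R,R,S$, and try to build a repair that falsifies it. Let $X_i$ be a set of constants at which a path may harmlessly arrive after matching $i$ atoms. Then $X_0$ must contain all constants, $X_3$ must be empty, and the chosen facts must lead from each set into the next. The difficulty is that one choice of $R$-fact has to serve both the first atom and the second. If $X_2\subseteq X_1$, this difficulty disappears, because a choice that suits the second atom also suits the first. Our main lemma says that, for tractable queries, such inclusions can always be required.

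The proof in [6] takes twenty-three lemmas and ours takes eight. The savings come from three places.

- **Tractability.** In [6], an automaton is run on repairs, the repairs are preordered by sets of states, and a least repair yields a reification lemma. We read the sets $X_i$ directly from an arbitrary falsifying repair (Lemma 3).
- **Membership in NL.** In [6], queries are sorted into regular-expression normal forms, and a repair is assembled from paths that must be made mutually consistent. We show that only one inclusion causes recursion (Lemmas 2 and 6). This needs no normal forms and no further construction of repairs.
- **Hardness.** One reduction from circuits replaces the separate reductions for **NL** and **PTIME** (Lemma 8). The main lemma supplies one direction of its correctness.

We keep several elementary ingredients of [6], including the **coNP**-hardness reduction. These are credited where they occur and are proved in full.

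**Organization.** Sections 2 and 3 fix notation and state the classification in its precise form. Section 4 proves two lemmas on words, and Section 5 proves the main lemma. The upper bounds are in Section 6 and the lower bounds in Section 7. Sections 8 and 9 contain related work and concluding remarks.

## 2 Preliminaries

**Databases and repairs.** A *database instance* $\mathbf{db}$ is a finite set of facts $R(\underline c,d)$, and $\mathsf{adom}(\mathbf{db})$ is the set of its constants. The *block* $R(\underline c,*)$ is the possibly empty set of its $R$-facts with key $c$. A *repair* consists of exactly one fact from each nonempty block. Guessing a falsifying repair shows that $\mathsf{CERTAINTY}(q)$ is in **coNP**.

**Paths and path queries.** A *path* from $c_0$ to $c_k$ is a sequence of facts $S_1(\underline{c_0},c_1),\dots,S_k(\underline{c_{k-1}},c_k)$ with $k\geq0$. Facts may repeat. Its *trace* is the word $S_1\cdots S_k$. We identify a path query with the word $q=R_1\cdots R_n$, where $n\ge1$. Thus an instance satisfies $q$ if and only if it has a path with trace $q$.

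**Words.** For $0\le i\le j\le n$, let
$$q[i,j]:=R_{i+1}\cdots R_j$$
be the part of $q$ between the variables $x_i$ and $x_j$. In particular, $q[i,i]$ is the empty word $\varepsilon$. A *factor* is a contiguous subword. Two words are *comparable* if one is a prefix of the other.

**Complexity.** We rely only on the following standard facts, with completeness under logspace reductions [3, 5].

- CNF satisfiability is **NP**-complete.
- Evaluating monotone Boolean circuits is **PTIME**-complete.
- Reachability in directed acyclic graphs is **NL**-complete.
- **NL** is closed under complement (Immerman–Szelepcsényi).

Our reductions from these problems substitute gadgets of fixed size. Like those in [6], they are first-order reductions.

## 3 The Complexity Classification

A *repetition* of $q$ is a pair $(i,j)$ with $1\le i<j\le n$ and $R_i=R_j$. It is an *episode* if this letter does not occur strictly between positions $i$ and $j$. Every repetition decomposes into a chain of episodes.

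*Rewinding* $q$ at a repetition $(i,j)$ produces the word $q[0,j]\,q[i,n]$. In the notation of [6], this turns $uRvRw$ into $uRvRvRw$. Written with positions, the conditions of [6] are as follows.

- $\mathcal C_1$: for every repetition $(i,j)$, the word $q$ is a prefix of $q[0,j]\,q[i,n]$.
- $\mathcal C_2$: condition $\mathcal C_3$ holds, and for all episodes $(a,b)$ and $(b,b')$, either $q[a,b]=q[b,b']$ or $q[b',n]$ is a prefix of $q[a,b-1]$.
- $\mathcal C_3$: for every repetition $(i,j)$, the word $q$ is a factor of $q[0,j]\,q[i,n]$.

If $q=uRv_1Rv_2Rw$ with the displayed letters $R$ at positions $a,b,b'$, the second part of $\mathcal C_2$ says that $v_1=v_2$ or $Rw$ is a prefix of $Rv_1$. This is how it is phrased in [6].

For episodes $(a,b)$ and $(b,b')$, each of $q[a,b]$ and $q[b,b']$ contains $R_b$ only as its last letter. Hence
$$q[a,b]\text{ and }q[b,b']\text{ are either equal or incomparable.}\tag{1}$$

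**Proposition 1.** *$\mathcal C_1$ implies $\mathcal C_2$, and $\mathcal C_2$ implies $\mathcal C_3$.*

*Proof.* We only need to derive the second part of $\mathcal C_2$ from $\mathcal C_1$. By $\mathcal C_1$, the word $q[b,n]$ is a prefix of $q[a,n]$. So $q[a,b]$ and $q[b,b']$ are comparable, and by (1) they are equal. ∎

We prove the following statement, which is [6, Theorem 3].

**Theorem 2.** *Let $q$ be a path query. Then $\mathsf{CERTAINTY}(q)$ is*

1. *in **FO** if $q$ satisfies $\mathcal C_1$, and **NL**-hard otherwise;*
2. *in **NL** if $q$ satisfies $\mathcal C_2$, and **PTIME**-hard otherwise;*
3. *in **PTIME** if $q$ satisfies $\mathcal C_3$, and **coNP**-complete otherwise.*

Each condition amounts to polynomially many comparisons of words of length at most $2n$. Theorem 1 therefore follows from Theorem 2 and Proposition 1.

**Example 1.** The four cases are represented by $RR$, $RRS$, $RRSRS$, and $TRRS$. The first satisfies $\mathcal C_1$. The second satisfies $\mathcal C_2$, but is not a prefix of $RRRS$. The third satisfies $\mathcal C_3$, but its episodes $(1,2)$ and $(2,4)$ violate $\mathcal C_2$. The fourth is not a factor of $TRRRS$, so it violates $\mathcal C_3$.

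## 4 Episodes under $\mathcal C_1$, $\mathcal C_2$, and $\mathcal C_3$

**Definition 1.** Let $(i,j)$ be an episode, and let $\ell=j-i$. The episode is

- *right-repeating* if $q[j,n]$ is a prefix of $q[i,n]$, that is, if $R_h=R_{h+\ell}$ for $i\le h\le n-\ell$;
- *left-repeating* if $q[0,i]$ is a suffix of $q[0,j]$, that is, if $R_h=R_{h+\ell}$ for $1\le h\le i$.

Condition $\mathcal C_1$ says that $q[j,n]$ is a prefix of $q[i,n]$ for every repetition $(i,j)$. By transitivity, *$\mathcal C_1$ holds if and only if all episodes are right-repeating*.

Definition 1 and the arguments for the next lemma come from [6, Lemmas 23 and 24].

**Lemma 1.** *Let $q$ satisfy $\mathcal C_3$.*

1. *Every episode is left-repeating or right-repeating.*
2. *For every episode $(a,b)$, the letters of $q[a,b]$ are pairwise distinct.*

*Proof.* (1) Let $(i,j)$ be an episode. The word $q$ occurs in $q[0,j]\,q[i,n]$ after $s$ letters, for some $0\le s\le j-i$. Looking at the $j$th letter of the longer word gives $R_{j-s}=R_j$. Hence $s=0$ or $s=j-i$. In the first case the occurrence is a prefix, and $(i,j)$ is right-repeating. In the second it is a suffix, and $(i,j)$ is left-repeating.

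(2) Otherwise there is an episode $(i,j)$ with $a<i<j<b$. Let $\ell=j-i$. If this episode is left-repeating, then $R_{a+\ell}=R_a$. If it is right-repeating, then $R_{b-\ell}=R_b$. Both positions $a+\ell$ and $b-\ell$ lie strictly between $a$ and $b$, which contradicts that $(a,b)$ is an episode. ∎

The next lemma is all that the **NL** algorithm needs to know about $\mathcal C_2$.

**Lemma 2.** *Let $q$ satisfy $\mathcal C_2$ but not $\mathcal C_1$. Among the episodes that are not right-repeating, let $(a,b)$ have the largest $b$. Then $b<n$, and for every episode $(i,j)$:*

1. *if $j\le b$, then $i\le a$ and $q[j,b]=q[i,a]$;*
2. *if $i\le b<j$, then $q[j,n]$ is a prefix of $q[i,b]$;*
3. *if $b<i$, then $q[j,n]$ is a prefix of $q[i,n]$.*

*Proof.* An episode ending at $n$ is right-repeating, so $b<n$. Item 3 holds by the choice of $b$.

For item 1, Lemma 1 shows that $q[0,b]$ has period $b-a$ and that its last $b-a$ letters are distinct. Two positions up to $b$ therefore carry the same letter exactly when they are congruent modulo $b-a$. So $j-i=b-a$, and periodicity gives the claim.

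For item 2, first note that
$$R_{a+1}\ne R_{b+1}.$$
Otherwise $(a+1,b+1)$ would be an episode by Lemma 1(2). It would be right-repeating by the choice of $b$, and then $(a,b)$ would be right-repeating too.

Since $j>b$, the word $q[j,n]$ is a prefix of $q[i,n]$. It remains to show that $n-j\le b-i$. Suppose instead that $b+\ell<n$, where $\ell=j-i$. As $(i,j)$ is right-repeating, $R_{b+\ell}=R_b$. So there is an episode $(b,b')$ with $b'<n$. It is also right-repeating, so $R_{b'+1}=R_{b+1}$. Now both $q[b,b']$ and $q[b',n]$ begin with $R_{b+1}$, whereas $q[a,b]$ begins with $R_{a+1}$. This contradicts $\mathcal C_2$. ∎

## 5 Certificates for Falsifying Repairs

### 5.1 From Path Queries to Set Inclusions

Fix an instance $\mathbf{db}$, and let $A=\mathsf{adom}(\mathbf{db})$. For $Y\subseteq A$, define
$$\langle R\rangle Y:=\{c\in A\mid R(\underline c,*)\text{ is empty or contains some }R(\underline c,d)\text{ with }d\in Y\}.$$
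Extend this to words by $\langle\varepsilon\rangle Y:=Y$ and $\langle Rw\rangle Y:=\langle R\rangle\langle w\rangle Y$. For a fixed word $w$, the set $\langle w\rangle Y$ is monotone in $Y$ and first-order definable from $\mathbf{db}$ and $Y$. Monotonicity gives
$$\langle w\rangle\emptyset\subseteq\langle w'\rangle Y\quad\text{whenever $w$ is a prefix of $w'$.}\tag{2}$$

**Definition 2.** A *certificate* for $q$ in $\mathbf{db}$ is a tuple $(X_0,\dots,X_n)$ of subsets of $A$ such that

- **(B)** $X_0=A$ and $X_n=\emptyset$ (boundary);
- **(S)** $X_{i-1}\subseteq\langle R_i\rangle X_i$ for $1\le i\le n$ (step);
- **(N)** $X_j\subseteq X_i$ for every episode $(i,j)$ (nesting).

By transitivity, (N) extends to all repetitions. Iterating (S) gives
$$X_i\subseteq\langle q[i,j]\rangle X_j\quad\text{for all }i\le j.\tag{3}$$

### 5.2 Certificate Lemma

**Lemma 3** (Certificate Lemma). *Let $q$ satisfy $\mathcal C_3$. For every instance $\mathbf{db}$, the following are equivalent:*

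1. *some repair of $\mathbf{db}$ falsifies $q$;*
2. *there is a certificate for $q$ in $\mathbf{db}$.*

*Proof.* **1 ⟹ 2.** Let $\mathbf r$ be any repair that falsifies $q$. Say that a word $w$ *completes* $i$ if $q$ is a factor of $q[0,i]\,w$. Put
$$X_i:=\{c\in A\mid\text{no path in $\mathbf r$ from $c$ has a trace that completes }i\}.$$
Then $X_0=A$ because $\mathbf r$ falsifies $q$, and $X_n=\emptyset$ because $\varepsilon$ completes $n$.

For (S), let $c\in X_{i-1}$ have a nonempty $R_i$-block, and let $R_i(\underline c,d)$ be the fact that $\mathbf r$ keeps from it. If $w$ completes $i$, then $R_iw$ completes $i-1$. Hence $d\in X_i$.

For (N), let $(i,j)$ be an episode. It suffices to show that every $w$ that completes $i$ also completes $j$. Take an occurrence of $q$ in $q[0,i]\,w$. If it lies inside $w$, we are done. Otherwise it starts in $q[0,i]$ and, since $i<n$, covers position $i$. It does so with its $h$th letter, for some $h\le i$. Then $R_h=R_i=R_j$, and $w$ begins with $q[h,n]$. So $q[0,j]\,w$ begins with $q[0,j]\,q[h,n]$, which contains $q$ by $\mathcal C_3$ applied to $(h,j)$.

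**2 ⟹ 1.** For each nonempty block $R(\underline c,*)$, consider
$$I=\{i\mid R_i=R\text{ and }c\in X_{i-1}\}.$$
If $I$ is empty, keep any fact of the block. Otherwise use (S) to keep a fact $R(\underline c,d)$ with $d\in X_{\max I}$. By (N), we have $d\in X_i$ for all $i\in I$.

In the resulting repair, every $R_i$-fact that starts in $X_{i-1}$ ends in $X_i$. A path with trace $q$ would start in $X_0=A$ and thus end in $X_n=\emptyset$. So there is no such path. ∎

The rule of serving the largest index also appears in the proof of [6, Lemma 10]. It is the direction 1 ⟹ 2 that replaces the automata of that paper.

## 6 Complexity Upper Bounds

All queries in this section satisfy $\mathcal C_3$. By Lemma 3 and closure under complement, it suffices to decide whether a certificate exists.

### 6.1 A PTIME Algorithm for $\mathcal C_3$

**Lemma 4.** *If $q$ satisfies $\mathcal C_3$, then $\mathsf{CERTAINTY}(q)$ is in **PTIME** and is definable in least fixpoint logic.*

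*Proof.* Start with $X_0=\dots=X_{n-1}=A$ and $X_n=\emptyset$. While an inclusion in (S) or (N) fails, delete an offending constant from its left-hand side. After at most $n|A|$ deletions, (S) and (N) hold.

By monotonicity, every certificate remains componentwise contained in the current tuple. So a certificate exists if and only if $X_0=A$ at the end. The sets of deleted constants form the simultaneous least fixpoint of positive first-order rules. ∎

Up to complementing the sets, this is essentially the fixpoint algorithm of [6].

### 6.2 FO-Rewritability for $\mathcal C_1$

**Lemma 5.** *If $q$ satisfies $\mathcal C_1$, then $\mathsf{CERTAINTY}(q)$ is defined by the first-order condition $\langle q\rangle\emptyset\ne A$.*

*Proof.* If a certificate exists, then $\langle q\rangle\emptyset=A$ by (B) and (3). Conversely, assume this equality and put $X_i:=\langle q[i,n]\rangle\emptyset$. Then (B) and (S) hold. All episodes are right-repeating, so (N) follows from (2). ∎

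This is the same rewriting as in [6].

### 6.3 An NL Algorithm for $\mathcal C_2$

**Lemma 6.** *If $q$ satisfies $\mathcal C_2$, then $\mathsf{CERTAINTY}(q)$ is in **NL** and is definable in linear Datalog with stratified negation.*

*Proof.* By Lemma 5, we may assume that $q$ violates $\mathcal C_1$. Take $(a,b)$ from Lemma 2, and let $y=q[a,b]$ and $D=\langle q[b,n]\rangle\emptyset$. By monotonicity, the solutions of
$$Z\subseteq D\cap\langle y\rangle Z\tag{4}$$
are closed under union. Let $Z$ be the largest one.

*Claim. A certificate exists if and only if $\langle q[0,b]\rangle Z=A$.*

In any certificate, (N) and (3) give $X_b\subseteq X_a\subseteq\langle y\rangle X_b$ and $X_b\subseteq D$. Hence $X_b\subseteq Z$, and (3) gives $A=X_0\subseteq\langle q[0,b]\rangle Z$.

Conversely, assume $\langle q[0,b]\rangle Z=A$, and put
$$X_i:=\begin{cases}\langle q[i,b]\rangle Z&\text{if }i\le b,\\ \langle q[i,n]\rangle\emptyset&\text{if }i>b.\end{cases}$$
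Condition (B) holds by the assumption and $b<n$. Condition (S) reads $Z\subseteq D$ for $i=b+1$, and is an equality for all other $i$. For (N), let $(i,j)$ be an episode. If $j>b$, then $X_j\subseteq X_i$ by (2) and items 2 and 3 of Lemma 2. If $j\le b$, then item 1 and (4) give
$$X_j=\langle q[i,a]\rangle Z\subseteq\langle q[i,a]\rangle\langle y\rangle Z=X_i.$$
This proves the claim.

It remains to compute $Z$. By induction on $w$, a constant $c$ belongs to $\langle w\rangle Y$ if and only if $c\in\langle w\rangle\emptyset$ or $\mathbf{db}$ has a path with trace $w$ from $c$ into $Y$. Form a directed graph on $D$ with

- an edge $c\to d$ whenever $\mathbf{db}$ has a path with trace $y$ from $c$ to $d$, and
- a loop at every $c\in D\cap\langle y\rangle\emptyset$.

A subset of $D$ solves (4) exactly when each of its vertices has a successor in that subset. So $Z$ is the set of vertices from which a cycle, possibly a loop, is reachable.

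The graph is first-order definable. The condition in the claim is therefore first-order in $\mathbf{db}$ and one transitive closure. Both it and its negation are expressible in linear Datalog with stratified negation. Both are decidable in **NL**, since **NL** is closed under complement. ∎

The algorithm in [6, Section 6.3] also searches for a cycle or a dead end. Here the paths found in $\mathbf{db}$ need not be consistent, because Lemma 3 provides the repair.

## 7 Complexity Lower Bounds

### 7.1 coNP-Hardness

The following reduction is that of [6, Lemma 19].

**Lemma 7.** *If $q$ violates $\mathcal C_3$, then $\mathsf{CERTAINTY}(q)$ is **coNP**-hard.*

*Proof.* Write $q=uRvRw$ so that $q$ is not a factor of $uRvRvRw$. Then $u\neq\varepsilon$, since otherwise $q$ would be a suffix of that word. Given a CNF formula with nonempty clauses, build $\mathbf{db}$ from the following paths, in which all unnamed constants are fresh.

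- From each variable $x$, there is a *true path* with trace $Rw$ and a *false path* with trace $RvRw$.
- From each clause, there is a path to $x$ with trace $u$ for each of its literals $x$, and one with trace $uRv$ for each of its literals $\neg x$.

Conflicts arise only among the first facts of the paths leaving a variable or a clause. A repair thus amounts to a truth assignment together with a selected literal in each clause.

Every maximal path of $\mathbf{db}$ is a literal path followed by a true or false path. If that truth value satisfies the literal, the trace is $uRw$ or $uRvRvRw$, and neither contains $q$. Otherwise the trace is exactly $q$. So a repair falsifies $q$ if and only if its assignment satisfies all its selected literals. Such a repair exists if and only if the formula is satisfiable. ∎

### 7.2 NL-Hardness and PTIME-Hardness

The gadgets below adapt those of [6, Lemmas 18 and 20]. In contrast with the circuit reduction there, we let a falsifying repair witness the value 1. Reachability then becomes the special case without AND gates.

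**Lemma 8.** *If $q$ violates $\mathcal C_1$, then $\mathsf{CERTAINTY}(q)$ is **NL**-hard. If $q$ violates $\mathcal C_2$, then it is **PTIME**-hard.*

*Proof.* By Lemma 7, we may assume that $q$ satisfies $\mathcal C_3$.

We use circuits whose gates are constants 1, AND gates with two inputs, and OR gates with any number of inputs. An OR gate without inputs has value 0. Evaluation is **PTIME**-complete. Without AND gates it is acyclic reachability, and hence **NL**-complete. By inserting one-input OR gates, we ensure that the output gate $o$ and the second input of every AND gate are OR gates. We construct an instance that has a falsifying repair if and only if $o$ has value 1. This suffices, because both classes are closed under complement.

**Choice of episodes.**

*For **NL**-hardness*, choose an episode $(a,b)$ that is not right-repeating. Let $R=R_a$ and $y=q[a,b]$. We consider only circuits without AND gates.

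*For **PTIME**-hardness*, choose episodes $(a,b)$ and $(b,b')$ that violate $\mathcal C_2$. Let $R=R_a$, and write
$$y=q[a,b],\qquad y'=q[b,b'],\qquad z=q[b',n].$$
We claim that
$$y\text{ is comparable with neither }y'\text{ nor }z.\tag{5}$$
For $y'$, this follows from (1) and $y\ne y'$. If $(b,b')$ were left-repeating, then $Ry$ and $Ry'$ would both be the suffix of $q[0,b']$ starting at its second-to-last $R$, giving $y=y'$. So $(b,b')$ is right-repeating by Lemma 1, which means that $z$ is a prefix of $y'z$. Hence $y$ is not a prefix of $z$, as it would then be comparable with $y'$. Finally, $z$ is not a proper prefix of $y$, by the violation of $\mathcal C_2$. This proves (5).

**Construction.** For a gate $g$ and a nonempty word $p$, let $g^p$ be a new constant, and let $g^\varepsilon=g$. For a chosen episode $(i,j)$ and a set $H$ of gates, the gadget $G(g,i,j,H)$ consists of

- the *spine*, made of the facts $R_k(\underline{g^{q[i,k-1]}},\,g^{q[i,k]})$ for $i<k\le n$; and
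- the *links* $R(\underline{g^{q[i,j-1]}},\,g')$ for $g'\in H$.

The spine is a path from $g$ with trace $q[i,n]$. The links lie in the block of its fact with $k=j$, which we call the *choice block* of the gadget. The instance $\mathbf{db}$ consists of

- an *entry path* with trace $q[0,a]$, which ends in $o$ and otherwise uses fresh constants;
- $G(g,a,b,H)$ for each OR gate $g$ with set of inputs $H$;
- $G(g,a,b,\{g_1\})\cup G(g,b,b',\{g_2\})$ for each AND gate $g$ with inputs $g_1,g_2$.

Distinct spine facts never conflict, because a key $g^p$ and a relation name $S$ determine the endpoint $g^{pS}$. So only choice blocks can contain several facts. The two spines of an AND gate may share an initial segment. However, neither uses the choice block of the other, because $y$ and $y'$ are incomparable.

**If some repair falsifies $q$, then $o$ has value 1.** Take a certificate, which exists by Lemma 3. For every gadget $G(g,i,j,H)$ of the construction,
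$$g\in X_i\ \text{ implies }\ H\cap X_j\neq\emptyset.\tag{6}$$
Otherwise, applying (S) along the spine would give $g^{q[i,k]}\in X_k$ for $k=i,\dots,n$, which contradicts $X_n=\emptyset$.

We have $X_b\subseteq X_a$ and, in the **PTIME** case, $X_{b'}\subseteq X_b$. So by (6), an OR gate in $X_b$ has an input in $X_b$, and an AND gate in $X_b$ has both inputs in $X_b$. By induction on depth, every gate in $X_b$ has value 1.

Applying (S) along the entry path gives $o\in X_a$. By (6), the OR gate $o$ has an input in $X_b$, and so it has value 1.

**If $o$ has value 1, then some repair falsifies $q$.** Call a gate *true* if it has value 1. In each choice block of a true gate, keep a link to a true input. In the other choice blocks, keep the spine fact. Suppose that the resulting repair has a path $\pi$ with trace $q$.

We first show that the $a$th fact of $\pi$, which is an $R$-fact, ends in a true gate.

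- If it is a link, this holds by the choice of the repair.
- If it lies on the entry path, then so do the $a-1$ facts before it. The entry path has only $a$ facts, so it ends in $o$.
- It cannot be a spine fact. It would then end in some $g^p$ where $p$ contains $R$. Links leave only constants whose superscript contains no $R$, so every later fact of $\pi$ would lengthen the superscript. Superscripts have length at most $n-a$, so fewer than $n-a$ facts could follow.

The rest of $\pi$ therefore starts in a true gate and has trace $q[a,n]$. From a true gate, a path in the repair can only follow a spine up to its choice block and then take a link to another true gate. In doing so it reads $y$ or $y'$. After reading $y'$ it is at an OR gate, where only $y$ is available. Thus $q[a,n]$ is a prefix of an infinite concatenation of the words $y$ and $y'$ in which every $y'$ is followed by $y$.

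In the **NL** case only $y$ occurs, so $q[a,n]=y\,q[b,n]$ is a prefix of $yyy\cdots$. The shorter word $q[b,n]$ is then also a prefix of $yyy\cdots$, and hence of $q[a,n]$. This contradicts the choice of $(a,b)$.

In the **PTIME** case, $q[a,n]=yy'z$. Since $y$ and $y'$ are incomparable, the first two words of the concatenation are $y,y'$. The third is therefore $y$, which makes $z$ comparable with $y$. This contradicts (5). ∎

Lemmas 4–8, together with membership in **coNP**, prove Theorem 2.

## 8 Related Work

CQA originates with Arenas, Bertossi, and Chomicki [1]. For self-join-free conjunctive queries under primary keys, Koutris and Wijsen [8] showed that $\mathsf{CERTAINTY}(q)$ is in **FO**, **L**-complete, or **coNP**-complete. Hannula [4] studies the combined complexity of self-join-free queries. With self-joins, Padmanabha, Segoufin, and Sirangelo [9] proved the dichotomy for queries with two atoms.

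The closest work is [6], to which the theorem, the three conditions, and rewinding are due. Our algorithms are close to the ones given there. What we add is the proof through certificates, the reduction of $\mathcal C_2$ to one recursive inclusion, and the common hardness construction. The words that complete $i$ in Lemma 3 form a residual of the language of words containing $q$, a standard notion in formal language theory. That paper also extends its main theorem to queries with constants, and we do not revisit this extension.

Two other papers treat parts of the classification. Figueira, Padmanabha, Segoufin, and Sirangelo [2] show that a generic fixpoint algorithm solves all path queries satisfying $\mathcal C_3$. Their proof simulates the algorithm of [6] and relies on its correctness. Koutris, Ouyang, and Wijsen [7] extend the **FO** and **coNP** boundaries to rooted tree queries, using context-free grammars and frugal repairs. Neither paper reproves the boundary between **NL** and **PTIME**-completeness.

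## 9 Conclusion

For a path query satisfying $\mathcal C_3$, a falsifying repair exists exactly when the conditions (B), (S), and (N) have a solution. Solving them takes a fixpoint computation in general, one reachability computation under $\mathcal C_2$, and no recursion under $\mathcal C_1$. Two reductions give the matching lower bounds. It would be interesting to know whether similar certificates locate the **NL** boundary for rooted tree queries, which the classification in [7] does not determine.
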